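\documentclass{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic,hyperref}

\newcommand{\R}{\mathbb R}
\newcommand{\diag}{\operatorname{diag}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\begin{document}

\title{Measuring the Worth of Extra Secants:\\ The Order of Convergence of Multi-Secant Broyden Methods}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Multisecant quasi-Newton (QN) methods fit the Hessian estimate to the last $q$ gradient differences instead of only the last one. Their superlinear convergence theorems read the same for every $q$, and so do not say what the extra secants gain.

We answer this question for the multisecant Broyden method, on strongly convex functions on $\R^n$ with Lipschitz Hessian. For fixed $q$ and large $n$, the worst-case number of correct digits grows by a factor between $q$ and $q+2$ per $n+\lceil n/q\rceil$ steps. Uniformly in $1\le q\le n$, the worst-case R-order is $1+\Theta(\ln(q+1)/n)$. The guarantee covers every linearly convergent run whose estimates and their inverses stay bounded, and it does not assume uniform linear independence of the steps. We also give a diagonal perturbation of the $q\times q$ Gram matrix that makes these conditions hold automatically near the solution, starting from a small multiple of the identity. With a restart rule, the perturbed method converges globally with the same guaranteed order.
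\end{abstract}

\section{Introduction}

The problem studied here is
\begin{equation}
\underset{x\in\R^n}{\mathrm{minimize}}\quad f(x),
\label{eq:main}
\end{equation}
where $f$ is strongly convex with a Lipschitz Hessian, and only the gradients $g_t=\nabla f(x_t)$ are available. A quasi-Newton (QN) method keeps an estimate $B_t$ of the Hessian and takes the steps
\begin{equation}
x_{t+1}=x_t+s_t,\qquad s_t=-B_t^{-1}g_t .
\label{eq:step}
\end{equation}
With $y_t=g_{t+1}-g_t$, the classical updates enforce the \textit{secant condition} $B_{t+1}s_t=y_t$. A \textit{multisecant} update enforces
\begin{equation}
B_{t+1}s_k=y_k,\qquad k=t-q+1,\dots,t,
\label{eq:multisecant}
\end{equation}
on a sliding window whose length $q$ is usually much smaller than $n$.

Lee and Sun \cite{leesun} compare four such updates. They restore symmetry by averaging, and positive semidefiniteness by a diagonal shift. In their experiments several secants often do better than one. They also remark that the nonsymmetric Broyden update does unexpectedly well with little repair. Their convergence theorem, which concerns perturbed BFGS, asserts superlinear convergence for every $q$ alike, and so speaks to neither observation. This leads to our question:
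\begin{center}
\textit{How does the order of convergence of multisecant Broyden depend on the number of secants?}
\end{center}
We write
\[
e_t=\|g_t\|,\qquad N=n+\lceil n/q\rceil,
\]
and call $\liminf_{t\to\infty}|\ln e_t|^{1/t}$ the \textit{R-order} of a convergent run. We show that the worst-case R-order $\rho(n,q)$, defined in Section \ref{sec:worst}, satisfies
\begin{equation}
\max\Big\{2^{\frac1N},\;q^{\frac1{N+q+1}}\Big\}\;\le\;\rho(n,q)\;\le\;(q+2)^{\frac1{\lfloor n/q\rfloor(q+1)}} .
\label{eq:answer}
\end{equation}
The number $\lfloor n/q\rfloor(q+1)$ lies between $N-q$ and $N$. So for large $n$, a window of $q$ secants multiplies the number of correct digits by about $q$ per $N$ steps.

\subsection{Related works}

Broyden's method \cite{broyden} is the case $q=1$. Its local superlinear convergence is due to Broyden, Dennis and Mor\'e \cite{bdm}. Gay \cite{gay} proved that it solves linear systems in $2n$ steps, and deduced $2n$-step quadratic convergence and R-order at least $2^{1/(2n)}$. O'Leary \cite{oleary} explained the termination through nested subspaces of decreasing dimension. A similar mechanism gives the count $n+n/s$ for the linear solver IDR($s$) \cite{idr}, and our $N$ is the same count. Explicit rates of the form $(C/t)^{t/2}$ are also known for Broyden's method \cite{lin}; such rates certify only R-order one.

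The case $q=n$ is Wolfe's secant method \cite{wolfe}. Its R-order is at least the positive root of $\tau^{n+1}=\tau^n+1$, which is $1+(1+o(1))\ln n/n$, provided every $n$ consecutive steps are uniformly linearly independent \cite{ortega}. The method does not ensure this independence. Gay and Schnabel \cite{gayschnabel} enforce it by restarting a window that can grow to length $n$, and Mart\'inez \cite{martinez} studies the order of their method.

Windows of intermediate length appear in \cite{schnabel,eyert,fangsaad}. Superlinear convergence is known when the retained steps are kept safely independent, both locally \cite{schnabel,burdakov} and with a line search \cite{burdakovkamandi}. These theorems give no order. For $1<q<n$ we know of no earlier guarantee on the order that improves with $q$, and no matching examples. Other recent work on worst-case rates treats the Q-order of BFGS \cite{liuliwen} and the linear rate of windowed Anderson acceleration \cite{lermanzhang}. Anderson acceleration, unlike the methods here, forgets everything outside its window.

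Relaxing \eqref{eq:multisecant} by weighted or regularized least squares is an established idea \cite{johnson,bierlaire,marksluke,scieur}. Our perturbation belongs to this family, and Theorem \ref{th:potential} is a weighted form of the bounded deterioration argument of \cite{bdm}. The weights are chosen so that the order is not lost.

\subsection{Contributions and outline}

The paper gives
\begin{enumerate}
\item the lower bound in \eqref{eq:answer}, through a determinant inequality that needs no control on the conditioning of the steps;
\item strongly convex examples that prove the upper bound in \eqref{eq:answer};
\item a diagonally perturbed update that has the guaranteed order with no assumption on the iterates, using one gradient per step and no rejection of secants.
\end{enumerate}
Section \ref{sec:prelim} recalls the multisecant update, and Section \ref{sec:perturbation} introduces the perturbation. Section \ref{sec:order} states the convergence results, and Section \ref{sec:worst} shows that they are nearly sharp. The longer proofs are in the appendices.

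\section{Quasi-Newton methods}
\label{sec:prelim}

Throughout, $1\le q\le n$. Norms are Euclidean or spectral unless marked otherwise, and terms with a negative index are omitted. A run stops if $g_t=0$.

\subsection{Single secant methods}

Since $y_t-B_ts_t=g_{t+1}$, a rank-one update that satisfies the secant condition has the form
\begin{equation}
B_{t+1}=B_t+g_{t+1}w_t^\top,\qquad w_t^\top s_t=1.
\label{eq:rankone}
\end{equation}
Broyden's method takes $w_t=s_t/\|s_t\|^2$. For any $w_t$, the Sherman--Morrison formula updates $B_t^{-1}$ in $O(n^2)$ operations.

\subsection{Multisecant methods}

Let $S_t=[s_{t-q+1},\dots,s_t]$ and $Y_t=[y_{t-q+1},\dots,y_t]$. When $S_t$ has full column rank, the multisecant Broyden update \cite{schnabel} is
\begin{equation}
B_{t+1}=B_t+(Y_t-B_tS_t)(S_t^\top S_t)^{-1}S_t^\top .
\tag{MS Broyden}
\end{equation}
Following \cite{leesun}, we call this the \textit{vanilla} method. It is unchanged when $S_t$ and $Y_t$ are multiplied on the right by the same invertible matrix. Hence the curve-hugging and anchored secants of \cite{leesun}, built on the same $q+1$ points, give the same update.

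By induction on $t$, only the last column of $Y_t-B_tS_t$ can be nonzero, and it equals $g_{t+1}$. So the vanilla method is \eqref{eq:rankone} with
\begin{equation}
w_t=\frac{z_t}{z_t^\top s_t},\qquad z_t=S_t(S_t^\top S_t+D_t)^{-1}v,\qquad v=(0,\dots,0,1)^\top,
\label{eq:w}
\end{equation}
and $D_t=0$. In this case $w_t^\top s_k=0$ for $t-q<k<t$.

\section{Multisecant Broyden with diagonal perturbation}
\label{sec:perturbation}

\subsection{Diagonal perturbation}

The vanilla update can be unstable when $S_t^\top S_t$ is nearly singular. Where Lee and Sun add a diagonal to the $n\times n$ estimate, we add one to this Gram matrix. The \textit{perturbed} method is \eqref{eq:rankone} and \eqref{eq:w} with
\begin{equation}
D_t=\diag(\mu_{t-q+1},\dots,\mu_t),\qquad \mu_k=\|s_k\|^2\,\psi(\|s_k\|)^2,\qquad \psi(u)=u\ln(2+1/u).
\label{eq:mu}
\end{equation}
The newest secant condition still holds exactly. An older one is relaxed to a tolerance of order $\mu_k^{1/2}$, which is slightly larger than the error $O(\|s_k\|^2)$ that nonlinearity has already put into it. The next result makes this precise.

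\begin{theorem}
\label{th:potential}
Let $A$ be invertible. For the perturbed method, put $E_t=A^{-1}B_t-I$, $\xi_t=A^{-1}y_t-s_t$, and
\[
W_t=I+\sum_{k=t-q+1}^{t-1}\frac{s_ks_k^\top}{\mu_k},\qquad
h_t=s_t^\top W_t^{-1}s_t,\qquad
P_t=E_t\Big(I+\sum_{k=t-q}^{t-1}\frac{s_ks_k^\top}{\mu_k}\Big)E_t^\top .
\]
Then $w_t$ is well defined, $\|E_t\|^2\le\|P_t\|$, and
\begin{align}
P_{t+1}&\preceq P_t-\frac{E_ts_ts_t^\top E_t^\top}{\|s_t\|^2}+\Big(\frac1{h_t}+\frac1{\mu_t}\Big)\xi_t\xi_t^\top,
\label{eq:potential}\\
\|(B_{t+1}-B_t)s_k\|&\le\|A\|\big(\|P_t\|^{1/2}+\|P_{t+1}\|^{1/2}\big)\mu_k^{1/2},\qquad t-q<k<t.
\label{eq:almost}
\end{align}
\end{theorem}

\begin{proof}
Multiplying out gives
\[
(W_t+s_ts_t^\top/\mu_t)z_t=(I+S_tD_t^{-1}S_t^\top)z_t=S_tD_t^{-1}v=s_t/\mu_t .
\]
So $z_t^\top s_t>0$ and $W_tz_t$ is a multiple of $s_t$. Hence $w_t=W_t^{-1}s_t/h_t$.

Since $A^{-1}g_{t+1}=\xi_t-E_ts_t$, we have $E_{t+1}=E_t(I-s_tw_t^\top)+\xi_tw_t^\top$. Also $(I-s_tw_t^\top)W_tw_t=0$ and $w_t^\top W_tw_t=1/h_t$. Therefore
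\[
E_{t+1}W_tE_{t+1}^\top=E_tW_tE_t^\top-\frac{E_ts_ts_t^\top E_t^\top}{h_t}+\frac{\xi_t\xi_t^\top}{h_t}.
\]
Because $E_{t+1}s_t=\xi_t$, the left side equals $P_{t+1}-\xi_t\xi_t^\top/\mu_t$. Now \eqref{eq:potential} follows from $E_tW_tE_t^\top\preceq P_t$ and $h_t\le\|s_t\|^2$.

The definition of $P_j$ gives $\|E_j\|^2\le\|P_j\|$, and $\|E_js_k\|^2\le\mu_k\|P_j\|$ for $j-q\le k<j$. Taking $j=t$ and $j=t+1$ proves \eqref{eq:almost}.
\end{proof}

\subsection{Full algorithm}

Algorithm \ref{alg:main} collects both versions. A step costs one gradient and $O(n^2+nq^2)$ operations.

\begin{algorithm}[ht!]
\caption{Multisecant Broyden, vanilla or perturbed}
\label{alg:main}
\textbf{Input}: $x_0$, $B_0$, $q$, $\nabla f$
\begin{algorithmic}[1]
\FOR{$t=0,1,\dots$ while $g_t\neq0$}
\STATE $s_t=-B_t^{-1}g_t$, \ $x_{t+1}=x_t+s_t$, \ $g_{t+1}=\nabla f(x_{t+1})$
\STATE Set $D_t=0$ (vanilla), or take $D_t$ from \eqref{eq:mu} (perturbed)
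\STATE Compute $w_t$ from \eqref{eq:w}
\STATE Set $B_{t+1}=B_t+g_{t+1}w_t^\top$ and update its inverse
\ENDFOR
\end{algorithmic}
\end{algorithm}

\section{Order of convergence}
\label{sec:order}

\paragraph{Assumptions.} There are constants $0<m\le M$ and $L$ such that, for all $x$ and $x'$,
\begin{enumerate}
\item $mI\preceq\nabla^2f(x)\preceq MI$;
\item $\|\nabla^2f(x)-\nabla^2f(x')\|\le L\|x-x'\|$.
\end{enumerate}
Let $x^*$ solve \eqref{eq:main}, and from now on let $A=\nabla^2f(x^*)$. We call an infinite run of Algorithm \ref{alg:main} \textit{regular} if, for some $K$ and some $\lambda<1$,
\[
\|B_t\|\le K,\qquad\|B_t^{-1}\|\le K,\qquad e_t\le K\lambda^t\qquad\text{for all }t .
\]
No bound is placed on the conditioning of $S_t$.

\begin{theorem}[Guaranteed order]
\label{th:order}
Every regular run of the vanilla or the perturbed method has R-order at least
\[
\max\big\{2^{1/N},\;q^{1/(N+q+1)}\big\}.
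\]
Moreover $e_{t+N}=O(e_t^2)$ for the vanilla method, and $e_{t+N}=O(e_t^2\ln(1/e_t))$ for the perturbed method. For the perturbed method, $e_{t+1}/e_t\to0$ and $s_t$ is a descent direction for all large $t$.
\end{theorem}

For the perturbed method, regularity need not be assumed.

\begin{theorem}[Local convergence]
\label{th:local}
For each $\kappa\in[0,1)$ there is an $\varepsilon>0$, depending only on $n,q,m,M,L,\kappa$, with the following property. If $\|A^{-1}B_0-I\|\le\kappa$ and $e_0\le\varepsilon$, then the perturbed method is well defined, and until it stops,
\[
\|A^{-1}B_t-I\|\le\frac{1+\kappa}2,\qquad e_{t+N}\le\frac{e_t}2 .
\]
In particular, the run either reaches $x^*$ or is regular.
\end{theorem}

The choice $B_0=mI$ qualifies with $\kappa=1-m/M$, so no initial approximation of the Hessian is needed.

Both proofs are in Appendix \ref{app:order}. They rest on two features of \eqref{eq:rankone}: the correction points along $g_{t+1}$, and it almost vanishes on the previous $q-1$ steps. Together these turn a linear dependence among the steps from index $k$ onward into an approximate dependence among the gradients from index $k+q+1$ onward. Among $T$ steps in $\R^n$ there are at least $T-n$ independent dependences. If index $k$ is given the weight $\theta^k$, each of them gains a factor $\theta^{q+1}$ under this map. On the other hand, the map is triangular, with determinant exactly $e_T/e_0$. Lemma \ref{lem:det} compares these two facts, and an induction on the number of correct digits then gives the order.

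\paragraph{Restarts.} Run the perturbed method from $B_0=mI$ in blocks of $N$ steps. Say that a block \textit{fails} if it does not halve the gradient norm, or if one of its matrices is singular or has $\|B_t\|_F+\|B_t^{-1}\|_F>2\sqrt n\,M(1+m^{-2})$. After a failure, return to the first point of the block and take gradient steps of size $1/M$ until the gradient norm has halved. Then restart with $mI$ and an empty window.

\begin{corollary}[Global convergence]
\label{cor:global}
From any $x_0$, only finitely many blocks fail. The iterates either reach $x^*$ or converge to it with R-order at least $\max\{2^{1/N},q^{1/(N+q+1)}\}$.
\end{corollary}

\begin{proof}
A gradient step multiplies the gradient norm by at most $1-m/M$. So each block, together with its repair if it fails, halves the gradient norm. If there were infinitely many failures, some restart would have gradient norm at most the $\varepsilon$ of Theorem \ref{th:local} for $\kappa=1-m/M$. That theorem would then give $\|B_t\|\le2M$, $\|B_t^{-1}\|\le2M/m^2$ and halving in every later block, so no later block would fail. Hence there is a last run. It passes every test, so it is finite or regular, and Theorem \ref{th:order} applies.
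\end{proof}

\section{Worst-case results}
\label{sec:worst}

\subsection{Slow runs}

\begin{theorem}[Slow runs]
\label{th:slow}
Let $\ell=\lfloor n/q\rfloor$, and let $\tau>1$ solve
\begin{equation}
(\tau-1)\sum_{i=1}^{\ell}\tau^{i(q+1)-1}=1 .
\label{eq:tau}
\end{equation}
For either version of Algorithm \ref{alg:main} and any $\gamma\in(0,1/2)$, there are a function $f$ satisfying the assumptions and a regular run with R-order exactly $\tau$. Here $A=I$, $m=1/2$, $M=3/2$, and $\|B_t-I\|\le2\gamma$ for all $t$. The constant $L$ depends only on $n,q,\gamma$, while $e_0$ can be made arbitrarily small.
\end{theorem}

The proof is in Appendix \ref{app:slow}. For either version, let $\rho(n,q)$ be the infimum of the R-order over all $f$ satisfying the assumptions and all regular runs.

\begin{corollary}
\label{cor:main}
The bounds \eqref{eq:answer} hold. Consequently:
\begin{enumerate}
\item for fixed $q$ and $n\to\infty$, \ $\max\{2,q\}-o(1)\le\rho(n,q)^N\le q+2+o(1)$;
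\item if $q\to\infty$ and $q/n\to0$, then $\ln\rho(n,q)\sim(\ln q)/n$;
\item for all $1\le q\le n$, \ $\dfrac{\ln\max\{2,q\}}{4n}\le\ln\rho(n,q)\le\dfrac{2\ln(q+2)}n$.
\end{enumerate}
\end{corollary}

\begin{proof}
The lower bound is Theorem \ref{th:order}. For the upper bound, group the terms of a geometric sum $q+1$ at a time and use \eqref{eq:tau}:
\[
\tau^{\ell(q+1)}-1=(\tau-1)\sum_{k=0}^{\ell(q+1)-1}\tau^k\le(q+1)(\tau-1)\sum_{i=1}^\ell\tau^{i(q+1)-1}=q+1 .
\]
The first two consequences follow from $N-q\le\ell(q+1)\le N$. The third follows from $N+q+1\le2n+2$ and $\ell q\ge n/2$.
\end{proof}

\subsection{Discussion}

Asymptotically, a run of R-order $\rho$ needs $\ln2/\ln\rho$ steps to double its number of correct digits. Table \ref{tab:bounds} evaluates this quantity from \eqref{eq:answer}. Lee and Sun use $q=5$, and $n=1000$ in their larger logistic regression problems. At these values the worst case is more than twice as fast as the worst case for one secant. Further secants keep helping, but only logarithmically.

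\begin{table}[ht!]
\centering
\begin{tabular}{lcccccc}
\toprule
$q$ & 1 & 2 & 5 & 10 & 20 & 100\\
$N$ & 2000 & 1500 & 1200 & 1100 & 1050 & 1010\\
\midrule
at least & 1261 & 750 & 427 & 306 & 235 & 151\\
at most & 2000 & 1500 & 520 & 335 & 248 & 168\\
\bottomrule
\end{tabular}
\caption{\textbf{Worst-case steps per doubling of the correct digits}, for $n=1000$. The entries are the proved bounds, rounded outward. They are not measurements.}
\label{tab:bounds}
\end{table}

These are asymptotic statements about unit steps in exact arithmetic, and the constants in the proofs depend on $n$. They do not predict iteration counts at moderate accuracy.

\section{Conclusion}

For the multisecant Broyden method, a window of $q$ secants gives worst-case R-order $1+\Theta(\ln(q+1)/n)$. Neither symmetry nor positive semidefiniteness of the estimate is needed for this. Once the Gram matrix is perturbed, no assumption on the steps is needed either.

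Three questions remain open. We place the growth factor per $N$ steps between $q$ and $q+2$, but do not determine it exactly. For the vanilla method, regularity is a hypothesis and not a conclusion. Finally, symmetrizing the update destroys the form \eqref{eq:rankone}, so our proofs do not cover the symmetric methods of \cite{leesun}.

\begin{thebibliography}{99}\small
\bibitem{bierlaire} M. Bierlaire, F. Crittin and M. Th\'emans. A multi-iterate method to solve systems of nonlinear equations. \textit{European J. Oper. Res.}, 183, 2007.
\bibitem{broyden} C. G. Broyden. A class of methods for solving nonlinear simultaneous equations. \textit{Math. Comp.}, 19:577--593, 1965.
\bibitem{bdm} C. G. Broyden, J. E. Dennis and J. J. Mor\'e. On the local and superlinear convergence of quasi-Newton methods. \textit{J. Inst. Math. Appl.}, 12:223--245, 1973.
\bibitem{burdakov} O. Burdakov. On superlinear convergence of some stable variants of the secant method. \textit{ZAMM}, 66:615--622, 1986.
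\bibitem{burdakovkamandi} O. Burdakov and A. Kamandi. Multipoint secant and interpolation methods with nonmonotone line search for solving systems of nonlinear equations. arXiv:1712.01142, 2017.
\bibitem{eyert} V. Eyert. A comparative study on methods for convergence acceleration of iterative vector sequences. \textit{J. Comput. Phys.}, 124:271--285, 1996.
\bibitem{fangsaad} H. Fang and Y. Saad. Two classes of multisecant methods for nonlinear acceleration. \textit{Numer. Linear Algebra Appl.}, 16:197--221, 2009.
\bibitem{gay} D. M. Gay. Some convergence properties of Broyden's method. \textit{SIAM J. Numer. Anal.}, 16:623--630, 1979.
\bibitem{gayschnabel} D. M. Gay and R. B. Schnabel. Solving systems of nonlinear equations by Broyden's method with projected updates. In \textit{Nonlinear Programming 3}, pages 245--281. Academic Press, 1978.
\bibitem{johnson} D. D. Johnson. Modified Broyden's method for accelerating convergence in self-consistent calculations. \textit{Phys. Rev. B}, 38:12807, 1988.
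\bibitem{leesun} M. Lee and Y. Sun. Advancing multi-secant quasi-Newton methods for general convex functions. arXiv:2504.07330, 2025.
\bibitem{lermanzhang} G. Lerman and T. Zhang. When windowed Anderson acceleration converges faster. arXiv:2610.30073, 2026.
\bibitem{lin} D. Lin, H. Ye and Z. Zhang. Explicit superlinear convergence rates of Broyden's methods in nonlinear equations. arXiv preprint, 2021.
\bibitem{liuliwen} B. Liu, C. Li and Z. Wen. The minimum Q-order of BFGS with exact line search is one. arXiv:2609.00596, 2026.
\bibitem{marksluke} L. D. Marks and D. R. Luke. Robust mixing for ab-initio quantum mechanical calculations. arXiv:0801.3098, 2008.
\bibitem{martinez} J. M. Mart\'inez. On the order of convergence of Broyden--Gay--Schnabel's method. \textit{Comment. Math. Univ. Carolin.}, 19:107--118, 1978.
\bibitem{oleary} D. P. O'Leary. Why Broyden's nonsymmetric method terminates on linear equations. \textit{SIAM J. Optim.}, 5:231--235, 1995.
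\bibitem{ortega} J. M. Ortega and W. C. Rheinboldt. \textit{Iterative Solution of Nonlinear Equations in Several Variables}. Academic Press, 1970.
\bibitem{schnabel} R. B. Schnabel. Quasi-Newton methods using multiple secant equations. Technical report, University of Colorado at Boulder, 1983.
\bibitem{scieur} D. Scieur, L. Liu, T. Pumir and N. Boumal. Generalization of quasi-Newton methods: application to robust symmetric multisecant updates. In \textit{AISTATS}, PMLR 130:550--558, 2021.
\bibitem{idr} P. Sonneveld and M. B. van Gijzen. IDR($s$): a family of simple and fast algorithms for solving large nonsymmetric systems of linear equations. \textit{SIAM J. Sci. Comput.}, 31:1035--1062, 2008.
\bibitem{wolfe} P. Wolfe. The secant method for simultaneous nonlinear equations. \textit{Comm. ACM}, 2(12):12--13, 1959.
\end{thebibliography}

\appendix

\section{Proofs for Theorems \ref{th:order} and \ref{th:local}}
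\label{app:order}

\subsection{Linear algebra facts}

\begin{lemma}
\label{lem:interlace}
Let $Q\succ0$ have order $T+1$, and let $X\in\R^{(T+1)\times T}$ have rank $T$. Then
\[
\frac{\det Q}{\lambda_{\max}(Q)}\le\frac{\det(X^\top QX)}{\det(X^\top X)}\le\frac{\det Q}{\lambda_{\min}(Q)} .
\]
\end{lemma}

\begin{proof}
The middle term is the determinant of the compression of $Q$ to the range of $X$. By Cauchy's theorem, the $T$ eigenvalues of this compression interlace those of $Q$.
\end{proof}

\begin{lemma}
\label{lem:lowrank}
Let $Z\in\R^{n\times T}$ with $T\ge n$, let $\Theta\succ0$, and let $0<\sigma\le1$. Then
\[
\det(Z^\top Z+\sigma\Theta^2)\le\sigma^{T-n}\det(Z^\top Z+\Theta^2).
\]
\end{lemma}

\begin{proof}
The ratio of the determinants is $\prod_i(\lambda_i+\sigma)/(\lambda_i+1)$, where the $\lambda_i\ge0$ are the eigenvalues of $\Theta^{-1}Z^\top Z\Theta^{-1}$. Every factor is at most $1$, and at least $T-n$ factors equal $\sigma$.
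\end{proof}

\subsection{Main contraction lemmas}

\subsubsection{Setup}

Consider $T$ consecutive steps of \eqref{eq:step} and \eqref{eq:rankone}, renumbered to start at $0$, with $g_0,\dots,g_T\ne0$. Suppose that $\|A\|,\|A^{-1}\|,\|B_0\|,\dots,\|B_T\|\le K$. Suppose also that for each $k<T$ we have $\|s_k\|\le Ke_k$, and that for some $\delta_k\in[0,1]$,
\begin{equation}
\|y_k-As_k\|\le\delta_ke_k,\qquad
\|(B_{j+1}-B_j)s_k\|\le\delta_ke_k\quad\text{for }k<j<\min\{k+q,T\}.
\label{eq:hyp}
\end{equation}
In this subsection $C\ge1$ denotes constants that depend only on $n,q,T,K$. The hypotheses give
\begin{equation}
e_{j+1}\|w_j\|=\|B_{j+1}-B_j\|\le2K,\qquad e_k\le Ce_j\quad\text{for }j\le k,
\label{eq:basic}
\end{equation}
where the second bound follows from $e_{k+1}\le e_k+\|y_k\|\le(2+K^2)e_k$.

\subsubsection{Scaling}

Define
\[
\hat G=\Big[\frac{g_0}{e_0},\dots,\frac{g_T}{e_T}\Big],\qquad
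\hat S=\Big[\frac{s_0}{e_0},\dots,\frac{s_{T-1}}{e_{T-1}}\Big],\qquad
\hat Y=\Big[\frac{y_0}{e_0},\dots,\frac{y_{T-1}}{e_{T-1}}\Big].
\]
Coordinates are numbered from $0$. Define $\Delta,U:\R^T\to\R^{T+1}$ by
\begin{equation}
\frac{(\Delta c)_k}{e_k}=\frac{c_{k-1}}{e_{k-1}}-\frac{c_k}{e_k},\qquad
(Uc)_0=0,\qquad
\frac{(Uc)_{j+1}}{e_{j+1}}=\sum_{k=j}^{T-1}(w_j^\top s_k)\frac{c_k}{e_k},
\label{eq:maps}
\end{equation}
where the terms with $c_{-1}$ and $c_T$ are omitted. By \eqref{eq:basic}, $\|\Delta\|\le C$ and $\|U\|\le C$. Without its zero row, $U$ is upper triangular with diagonal entries $e_{j+1}/e_j$. Hence
\begin{equation}
\det(U^\top U)=(e_T/e_0)^2 .
\label{eq:detU}
\end{equation}

\begin{lemma}[Shifting a dependence]
\label{lem:shift}
For $c\in\R^T$ put $\eta(c)=\|\hat Yc\|+\sum_k\delta_k|c_k|$. Then
\begin{align}
\hat G\Delta c&=\hat Yc, & |c_i|&\le C\sum_{k\le i}|(\Delta c)_k|,
\label{eq:Delta}\\
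\|\hat GUc\|&\le C\eta(c), & |(Uc)_i|&\le C\eta(c)+C\sum_{k\le i-q-1}|c_k| .
\label{eq:U}
\end{align}
\end{lemma}

\begin{proof}
The identity in \eqref{eq:Delta} restates $y_k=g_{k+1}-g_k$. Telescoping gives $c_i=-\sum_{k\le i}(e_i/e_k)(\Delta c)_k$, and \eqref{eq:basic} then gives the inequality in \eqref{eq:Delta}.

By \eqref{eq:hyp}, $\|A\hat Sc\|\le\eta(c)$, so $\|\hat Sc\|\le K\eta(c)$. Since
\[
\sum_{j\le k}g_{j+1}w_j^\top s_k=(B_{k+1}-B_0)s_k=y_k-B_0s_k,
\]
we have $\hat GU=\hat Y-B_0\hat S$. This proves the first bound in \eqref{eq:U}.

For the second, complete the sum in \eqref{eq:maps}:
\[
(Uc)_{j+1}=e_{j+1}w_j^\top\hat Sc-\sum_{k<j}\frac{e_{j+1}w_j^\top s_k}{e_k}\,c_k .
\]
The first term has size at most $2K^2\eta(c)$. The coefficient of $c_k$ has size $\|(B_{j+1}-B_j)s_k\|/e_k$. This is at most $\delta_k$ for $j-q<k<j$, and at most $2K^2$ for $k\le j-q$.
\end{proof}

\subsubsection{Contraction steps}

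The first lemma follows a single dependence until it has been shifted past the last index.

\begin{lemma}[Contraction over $N$ steps]
\label{lem:chain}
If $T=N$ and $\delta=\max_k\delta_k$, then $e_N\le C\delta e_0$.
\end{lemma}

\begin{proof}
Let $r=\lceil n/q\rceil$, so that $N=n+r\le r(q+1)$. Consider the homogeneous system
\[
\hat Yc^1=0,\qquad \Delta c^{i+1}=Uc^i\quad(1\le i<r)
\]
for $c^1,\dots,c^r\in\R^N$. It has $rN$ unknowns and $n+(r-1)(N+1)=rN-1$ equations, so it has a nonzero solution. Since $\Delta$ is injective, $c^1\ne0$, and we scale so that $\|c^1\|=1$.

We claim that for $1\le i\le r$,
\[
\|c^i\|\le C,\qquad\|\hat Yc^i\|\le C\delta,\qquad|c^i_k|\le C\delta\quad\text{for }k<(i-1)(q+1).
\]
This is clear for $i=1$. If it holds for $i$, then $\eta(c^i)\le C\delta$, and \eqref{eq:U} gives
\begin{equation}
\|\hat GUc^i\|\le C\delta,\qquad|(Uc^i)_k|\le C\delta\quad\text{for }k<i(q+1).
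\label{eq:sweep}
\end{equation}
For $i<r$, applying \eqref{eq:Delta} to $c^{i+1}$ then gives the claim for $i+1$.

At $i=r$, the second bound in \eqref{eq:sweep} covers all coordinates $k<N$. The last column of $\hat G$ is a unit vector, so the first bound then covers coordinate $N$. Thus $\|Uc^r\|\le C\delta$.

Now use the norm $\|c\|_*=\|(c_k/e_k)_k\|$ on both $\R^N$ and $\R^{N+1}$. By \eqref{eq:maps}, $\|\Delta c\|_*\le2\|c\|_*$. The triangular matrix $(w_j^\top s_k)_{j\le k}$ has unit diagonal. By \eqref{eq:basic}, its entries with $j<k$ have size at most $Ce_k/e_{j+1}\le C$. Its inverse is therefore bounded, and $\|c\|_*\le C\|Uc\|_*$. Applying these two inequalities alternately,
\[
\frac1{Ce_0}\le\|c^1\|_*\le C\|Uc^r\|_*\le\frac{C\delta}{e_N}.\qedhere
\]
\end{proof}

For $q=1$ this recovers Gay's estimate. On a quadratic the vanilla method has $\delta=0$, so it cannot complete $N$ steps without reaching $x^*$. The second lemma uses all the dependences at once, and it is the source of the factor $q$ in the order.

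\begin{lemma}[Determinant inequality]
\label{lem:det}
Let $T\ge n$ and $0<\theta\le1$. If $\delta_k\le\theta^{k+q+1}$ for $0\le k<T$, then
\[
e_T\le C\,\theta^{\,qT-(q+1)n}\,e_0 ,
\]
where $C$ does not depend on $\theta$.
\end{lemma}

\begin{proof}
Put $\Theta=\diag(1,\theta,\dots,\theta^{T-1})$ and
\[
Q=\hat G^\top\hat G+\diag(1,\theta^2,\dots,\theta^{2T}),\qquad\text{so that}\qquad\theta^{2T}I\preceq Q\preceq(T+2)I .
\]
The hypothesis gives $\eta(c)\le\|\hat Yc\|+C\theta^{q+1}\|\Theta c\|$. Also $\theta^i\le\theta^{q+1}\theta^k$ whenever $k\le i-q-1$. So by \eqref{eq:U}, both $\|\hat GUc\|$ and every $\theta^i|(Uc)_i|$ are at most $C(\|\hat Yc\|+\theta^{q+1}\|\Theta c\|)$. That is,
\[
U^\top QU\preceq C\big(\hat Y^\top\hat Y+\theta^{2(q+1)}\Theta^2\big).
\]
By \eqref{eq:Delta}, $\hat Yc=\hat G\Delta c$ and $\theta^i|c_i|\le C\sum_{k\le i}\theta^k|(\Delta c)_k|$. That is,
\[
\hat Y^\top\hat Y+\Theta^2\preceq C\,\Delta^\top Q\Delta .
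\]
Take determinants in these two inequalities and join them with Lemma \ref{lem:lowrank}:
\[
\det(U^\top QU)\le C\,\theta^{2(q+1)(T-n)}\det(\Delta^\top Q\Delta).
\]
By Lemma \ref{lem:interlace}, \eqref{eq:detU} and $\|\Delta\|\le C$,
\[
\det(U^\top QU)\ge\Big(\frac{e_T}{e_0}\Big)^2\frac{\det Q}{T+2},\qquad
\det(\Delta^\top Q\Delta)\le C\,\theta^{-2T}\det Q .
\]
Cancel $\det Q$ and take square roots. The exponent of $\theta$ is $(q+1)(T-n)-T=qT-(q+1)n$.
\end{proof}

\subsection{Linear and superlinear convergence proofs}

From here on, constants may also depend on $m,M,L$, and we take $K\ge\max\{1,M,1/m\}$. The function $\psi$ is increasing, since $\psi'(u)=\ln(2+1/u)-1/(2u+1)>0$. It also satisfies $\psi(u)\ge u\ln2$, and $\psi(Cu)\le C\psi(u)$ for $C\ge1$.

\begin{lemma}[Secant errors]
\label{lem:errors}
Suppose $\|B_k\|,\|B_k^{-1}\|\le K$ and $e_k>0$ for all $k\le t$. Then
\begin{equation}
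e_{t+1}\le Ce_t,\qquad\|y_t-As_t\|\le Ce_t^2,\qquad\mu_t^{1/2}\le Ce_t\psi(e_t).
\label{eq:errors}
\end{equation}
If also $e_t\le K$, then for the perturbed method
\begin{equation}
\Big(\frac1{h_t}+\frac1{\mu_t}\Big)\|\xi_t\|^2\le\frac C{\ln^2(2+1/e_t)} .
\label{eq:increment}
\end{equation}
\end{lemma}

\begin{proof}
We have $e_t/K\le\|s_t\|\le Ke_t$ and $\|x_t-x^*\|\le e_t/m$. Hence $e_{t+1}\le e_t+M\|s_t\|$ and $\|y_t-As_t\|\le L(e_t/m+\|s_t\|)\|s_t\|$. Together with \eqref{eq:mu}, this gives \eqref{eq:errors}.

The same bounds at earlier indices give $\|s_t\|\le C\|s_k\|$ for $t-q<k<t$. If $e_t\le K$, then $\psi(\|s_t\|)\le C$, and so
\[
\|W_t\|\le1+\sum_{k=t-q+1}^{t-1}\psi(\|s_k\|)^{-2}\le C\psi(\|s_t\|)^{-2}.
\]
Thus $h_t\ge\|s_t\|^2/\|W_t\|\ge\mu_t/C$. Finally, $\|\xi_t\|\le Ce_t^2$ and $\mu_t^{1/2}\ge e_t\psi(e_t)/C$, which gives \eqref{eq:increment}.
\end{proof}

\subsubsection{Linear convergence}

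\begin{proof}[Proof of Theorem \ref{th:local}]
Let $\bar\kappa=(1+\kappa)/2$. We show by induction that $\|P_t\|\le\bar\kappa^2$. Initially $\|P_0\|=\|E_0\|^2\le\kappa^2$.

Suppose that $\|P_k\|\le\bar\kappa^2$ and $e_k>0$ for all $k\le t$. Then $\|E_k\|\le\bar\kappa<1$. So $B_k$ is invertible and $\|B_k\|,\|B_k^{-1}\|\le K$, where $K$ depends only on $m,M,\kappa$. None of the constants below depends on $t$.

By \eqref{eq:errors}, there is a $C_1\ge1$ with $e_{k+i}\le C_1e_k$ whenever $0\le i\le N$ and $k+i\le t$. By \eqref{eq:errors} and \eqref{eq:almost}, the inequalities \eqref{eq:hyp} hold up to index $t$ with $\delta_k=C\psi(e_k)$. Lemma \ref{lem:chain} therefore provides an $\varepsilon_1\in(0,1]$ such that
\[
e_{k+N}\le e_k/2\qquad\text{whenever }e_k\le\varepsilon_1\text{ and }k+N\le t .
\]
If $\varepsilon\le\varepsilon_1/C_1$, it follows that $e_k\le C_12^{-\lfloor k/N\rfloor}\varepsilon\le\varepsilon_1$ for all $k\le t$. Summing \eqref{eq:potential} and using \eqref{eq:increment},
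\[
\|P_{t+1}\|\le\kappa^2+\sum_{k=0}^\infty\frac C{\ln^2\big(2+2^{\lfloor k/N\rfloor}/(C_1\varepsilon)\big)} .
\]
The series converges, and it tends to $0$ with $\varepsilon$ by dominated convergence. Fix $\varepsilon$ so that it is at most $\bar\kappa^2-\kappa^2$. This closes the induction, and the bounds obtained along the way are the assertions of the theorem.
\end{proof}

\subsubsection{Superlinear convergence}

\begin{proof}[Proof of Theorem \ref{th:order}]
\textbf{The hypotheses \eqref{eq:hyp}.} For the vanilla method, $(B_{j+1}-B_j)s_k=0$ when $k<j<k+q$. So by \eqref{eq:errors} we may take $\delta_t=Ce_t$.

For the perturbed method, $e_t\le K\lambda^t$ makes the right side of \eqref{eq:increment} summable. Then $P_t$ is bounded by \eqref{eq:potential}, and by \eqref{eq:almost} and \eqref{eq:errors} we may take $\delta_t=C\psi(e_t)$.

Put $d_t=\ln(1/e_t)$. In both cases $d_t\to\infty$ and $\ln(1/\delta_t)/d_t\to1$.

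\medskip\noindent
\textbf{The order $2^{1/N}$.} For large $t$, Lemma \ref{lem:chain} gives $e_{t+N}\le Ce_t\max_{k<N}\delta_{t+k}\le C\delta_te_t$. These are the stated $N$-step bounds. They imply $d_{t+N}\ge(2-o(1))d_t$, so the R-order is at least $2^{1/N}$.

\medskip\noindent
\textbf{The order $q^{1/(N+q+1)}$.} Let $q\ge2$ and $\omega=q^{1/(N+q+1)}>1$. Let $p$ minimize $\omega^p/p$ over the positive integers, and put
\[
T=N+p,\qquad\epsilon=\tfrac12\omega^{-T}.
\]
Since $qN\ge(q+1)n$, we have $qT-(q+1)n\ge qp$. Let $C_2\ge1$ be the constant of Lemma \ref{lem:det} for this $T$. Choose $t_0$ so that $\ln(1/\delta_t)\ge(1-\epsilon)d_t$ and $d_t\ge b_0:=1+2\ln C_2\cdot\omega^T+\omega^T$ for all $t\ge t_0$.

Suppose that, for some $t\ge t_0$ and some $b\ge1+2\ln C_2$,
\begin{equation}
d_{t+k}\ge b\,\omega^k\qquad\text{for }0\le k<T .
\label{eq:digits}
\end{equation}
Define $\theta$ by $\ln(1/\theta)=(1-\epsilon)\,b\,\omega^{p-q-1}/p$. By the choice of $p$, we have $(k+q+1)\omega^p/p\le\omega^{k+q+1}$. Hence
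\[
(k+q+1)\ln(1/\theta)\le(1-\epsilon)\,b\,\omega^k\le\ln(1/\delta_{t+k})\qquad\text{for }0\le k<T .
\]
So Lemma \ref{lem:det} applies to the steps from $t$ to $t+T$. Using $q\,\omega^{p-q-1}=\omega^T$, it gives
\[
d_{t+T}\ge d_t+qp\ln(1/\theta)-\ln C_2\ge b+(1-\epsilon)\,b\,\omega^T-\ln C_2=b\,\omega^T+\frac b2-\ln C_2\ge b\,\omega^T .
\]
Thus \eqref{eq:digits} holds again with $(t,b)$ replaced by $(t+1,b\omega)$. It holds at $t=t_0$ with $b=b_0\omega^{-T}\ge1+2\ln C_2$. By induction, $d_t\ge\omega^{t-t_0}$ for all $t\ge t_0$, so the R-order is at least $\omega$.

\medskip\noindent
\textbf{Q-superlinear convergence and descent.} For the perturbed method, take traces in \eqref{eq:potential} and sum over $t$. This gives $\sum_t\|E_ts_t\|^2/\|s_t\|^2<\infty$. Hence $g_{t+1}=A(\xi_t-E_ts_t)=o(e_t)$, and
\[
g_t^\top s_t=-s_t^\top A(s_t+E_ts_t)\le-(m-o(1))\|s_t\|^2 .\qedhere
\]
\end{proof}

\section{Proof for Theorem \ref{th:slow}}
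\label{app:slow}

As is usual for QN examples, we prescribe the run first and fit a function to it afterwards. It suffices to work in dimension $\ell q$. On any remaining coordinates we take $f=\frac12\|\cdot\|^2$, $B_0=I$ and $x_0=0$, and those coordinates never move.

\subsection{Setup}

For $0\le i\le\ell$ let $\beta_i=(\tau-1)\sum_{j=1}^i\tau^{j(q+1)-1}$. Then
\begin{equation}
0=\beta_0<\beta_1<\dots<\beta_\ell=1,\qquad\beta_{i+1}=\tau^q(\tau-1+\tau\beta_i).
\label{eq:beta}
\end{equation}
Let $\Gamma=18/\gamma$ and $a_k=a^{\tau^k}$, where $a>0$ is small. Below, $o(1)$ refers to $a\to0$, uniformly in the indices and in the array chosen. Since $a_{k+1}/a_k\le a^{\tau-1}$, for each fixed $\beta>0$ and all small $a$ we have $\sum_{j\ge k}a_j^\beta\le2a_k^\beta$.

Let $u_0,u_1,\dots$ run cyclically through the standard basis of $\R^q$. Let $\mathcal X$ be the set of arrays $(x_k^i)_{k\ge0,\;0\le i\le\ell}$ of vectors in $\R^q$ such that
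\[
x_k^0=a_ku_k,\qquad\|x_k^i\|\le\Gamma^ia_k^{1+\beta_i}.
\]
This set is convex, and compact in the product topology. Each array defines vectors in $(\R^q)^\ell$,
\[
x_k=(x_k^0,\dots,x_k^{\ell-1}),\qquad g_k=(g_k^0,\dots,g_k^{\ell-1})=x_k-\gamma\,(0,\dots,0,x_k^\ell).
\]
The extra block $x_k^\ell$ will be the nonlinear part of the gradient. For small $a$ we have $\|g_k^i\|\le2\Gamma^ia_k^{1+\beta_i}$. Put $s_k=x_{k+1}-x_k$ and $y_k=g_{k+1}-g_k$. Each of $x_k/a_k$, $g_k/a_k$ and $-s_k/a_k$ equals $(u_k,0,\dots,0)+o(1)$.

Define $w_j$ from these steps by \eqref{eq:w}, for the chosen version of the method. To estimate it, let $\Lambda=\diag(a_{j-q+1},\dots,a_j)$, $\tilde S=S_j\Lambda^{-1}$ and $\tilde D=\Lambda^{-1}D_j\Lambda^{-1}$. Any $q$ consecutive $u_k$ are orthonormal, so $\tilde S^\top\tilde S=I+o(1)$. The diagonal entry of $\tilde D$ with index $k$ is $0$ or $\mu_k/a_k^2$, and so it is at most $a_k$ for small $a$. Moreover
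\[
z_j=a_j^{-1}\tilde S(\tilde S^\top\tilde S+\tilde D)^{-1}v,\qquad
S_j^\top z_j=a_j^{-1}\Lambda\big(v-\tilde D(\tilde S^\top\tilde S+\tilde D)^{-1}v\big).
\]
Hence $z_j^\top s_j=1+o(1)$ and $\|w_j\|=(1+o(1))/a_j$. For small $a$ it follows that
\begin{equation}
|w_j^\top s_k|\le\frac{2a_k}{a_j}\quad\text{for all }j,k,\qquad
|w_j^\top s_k|\le\frac{2a_k^2}{a_j}\quad\text{for }k<j<k+q .
\label{eq:wbounds}
\end{equation}

\subsection{Construction of the run}

Map an array in $\mathcal X$ to the array given by $\tilde x_t^0=a_tu_t$ and
\[
\tilde x_t^{i+1}=-\frac1\gamma\sum_{k\ge t}\sum_{j>k}(w_j^\top s_k)\,g_{j+1}^i,\qquad0\le i<\ell .
\]
By \eqref{eq:wbounds} and \eqref{eq:beta}, the terms of the inner sum with $j\ge k+q$ have total norm at most
\[
4\Gamma^ia_k\sum_{j\ge k+q}a_j^{\tau-1+\tau\beta_i}\le8\Gamma^ia_k\,a_{k+q}^{\tau-1+\tau\beta_i}=8\Gamma^ia_k^{1+\beta_{i+1}} .
\]
For small $a$, the terms with $k<j<k+q$ have total norm at most
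\[
4\Gamma^ia_k^2\sum_{j>k}a_j^{\tau-1}\le\Gamma^ia_k^2\le\Gamma^ia_k^{1+\beta_{i+1}} .
\]
Summing over $k\ge t$ gives $\|\tilde x_t^{i+1}\|\le(18/\gamma)\Gamma^ia_t^{1+\beta_{i+1}}$. So the map sends $\mathcal X$ into itself. It is continuous, because each $w_j$ depends continuously on finitely many entries and the series converge uniformly on $\mathcal X$.

The Schauder--Tychonoff theorem states that a continuous self-map of a nonempty compact convex subset of a Hausdorff locally convex space has a fixed point. At such a fixed point,
\[
\gamma\,(x_{k+1}^{i+1}-x_k^{i+1})=\sum_{j>k}(w_j^\top s_k)\,g_{j+1}^i,\qquad0\le i<\ell .
\]
Let $J$ be the block shift $J(x^0,\dots,x^{\ell-1})=(x^1,\dots,x^{\ell-1},0)$. These $\ell$ equations together say that
\begin{equation}
(I+\gamma J)s_k=y_k+\sum_{j>k}(w_j^\top s_k)\,g_{j+1}.
\label{eq:fixed}
\end{equation}
Now define
\[
B_k=I+\gamma J-\sum_{j\ge k}g_{j+1}w_j^\top .
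\]
The series has norm $O(a^{\tau-1})$, so $\|B_k-I\|\le2\gamma<1$ for small $a$. By construction $B_{k+1}=B_k+g_{k+1}w_k^\top$. By \eqref{eq:fixed} and $w_k^\top s_k=1$,
\[
B_ks_k=y_k-g_{k+1}=-g_k .
\]
Thus $(x_k,B_k)$ is the run of Algorithm \ref{alg:main} on any function with $\nabla f(x_k)=g_k$ for all $k$. Since $e_k=(1+o(1))\,a^{\tau^k}$, this run is regular and has R-order exactly $\tau$.

\subsection{Construction of the function}

Let $\chi$ be a smooth function that equals $1$ near the origin and is supported in the ball of radius $1/4$. Put
\[
f(x)=\frac12\|x\|^2+\sum_{k\ge0}\phi_k(x),\qquad
\phi_k(x)=\chi\Big(\frac{x-x_k}{a_k}\Big)\,(g_k-x_k)^\top(x-x_k).
\]
For small $a$, the supports of the $\phi_k$ are disjoint and do not contain $0$. Since $\beta_\ell=1$, we have $\|g_k-x_k\|\le\gamma\Gamma^\ell a_k^2$. So the derivatives of $\phi_k$ of order $d\le3$ are bounded by $Ca_k^{3-d}$, where $C$ depends only on $n,q,\gamma$.

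The series therefore converges uniformly together with its first two derivatives. Because the supports are disjoint, its partial sums have third derivatives bounded by $C$. Hence $\nabla^2f$ is $C$-Lipschitz, and $\|\nabla^2f-I\|\le Ca\le1/2$ for small $a$. Finally, $\nabla f(0)=0$, $\nabla^2f(0)=I$, and $\nabla f(x_k)=g_k$ for all $k$. Since $e_0=(1+o(1))\,a$ can be made arbitrarily small, the proof is complete. \qed

\end{document}
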